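\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{mydef}{Definition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{mylemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tail}{tail}

\title{Two-sided bounds for time-limited Gramians and output errors of discrete-time systems with Gaussian input and output matrices}
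\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large-scale time-limited model order reduction relies on the eigenvalue decay of the time-limited Gramians. For nonnormal coefficients, the usual estimates of this decay are one-sided. Here it is determined from both sides when the input matrix has independent standard Gaussian entries. For an arbitrary coefficient matrix $A$, the expected sum of the neglected eigenvalues is equivalent to the error of a deterministic approximation problem for the powers of $A$. Equivalence is meant up to absolute factors in the error and in the number of retained terms, uniformly in the order, the time limit and the accuracy. If $\|A\|_2\le1$, the deterministic problem consists of choosing shifts and deflating a subspace, and for a single input the shifts alone suffice. If, in addition, the output matrix is Gaussian and there are at least as many outputs as inputs, the same quantities determine the mean square time-limited $h_2$ error of the best reduced order model. Consequences for the selection of shift parameters are derived.
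\end{abstract}

\section{Introduction}

This paper deals with discrete-time linear time-invariant systems
\begin{equation}\label{eq:LTI}
\cS:\quad x(k+1)=Ax(k)+Bu(k),\quad y(k)=Cx(k),\quad x(0)=0,
\end{equation}
where $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $C\in\R^{p\times n}$. We call $A$ stable if its spectral radius is less than one, and a contraction if $\|A\|_2\le1$. Given a time limit $\tau\ge1$, one looks for a reduced order model (ROM) $\hat\cS=(\hat A,\hat B,\hat C)$ of order $r\ll n$ for which the time-limited (TL) $h_2$ error
\[
\|\cS-\hat\cS\|_{h_2,\tau}^2=\sum_{t=0}^{\tau-1}\|CA^tB-\hat C\hat A^t\hat B\|_F^2
\]
is small. This norm bounds $\max_{k\le\tau}\|y(k)-\hat y(k)\|_2$ for inputs of unit energy \cite{PK}.

Time-limited balanced truncation (TLBT) \cite{GJ} constructs a ROM from the TL reachability Gramian
\[
P_\tau=K_\tau K_\tau^T,\qquad K_\tau=[B,AB,\dots,A^{\tau-1}B],
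\]
and the analogous observability Gramian $Q_\tau$. The numbers $\sigma_j=\lambda_j(P_\tau Q_\tau)^{1/2}$ are the TL Hankel singular values. The Gramian $P_\tau$ solves the Stein equation
\begin{equation}\label{eq:Stein}
AP_\tau A^T-P_\tau+BB^T=FF^T,\qquad F=A^\tau B.
\end{equation}
For large $n$ the method is feasible only if the neglected eigenvalues
\[
\tail_r(P_\tau):=\sum_{j>r}\lambda_j(P_\tau)
\]
are small for some moderate $r$.

Pontes Duff and K\"urschner \cite{PK} derived output bounds for TLBT and solved \eqref{eq:Stein} by rational Krylov methods. In their experiments, which mostly use randomly drawn $B$ and $C$, the generated subspaces were considerably larger than the numerical ranks of the Gramians. They left the selection of better shifts open. They also found that the neglected TL Hankel singular values were a good guide to the reduced order. These observations raise a basic question. Which property of $A$ decides the rank of the Gramians, the number of shifts and the reduced order, and are these three numbers comparable?

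The established theory gives sufficient conditions: if a rational function of low degree is small at $A$, then the eigenvalues of the Gramian decay, see, e.g., \cite{Penzl,ASZ,BT,CKS}. For normal $A$ a converse is elementary up to powers of $n$, since a random vector $v$ has no tiny component along an eigenbasis. Lower bounds for random block Krylov matrices with symmetric $A$ can be found in \cite{PV}. For nonnormal $A$ this reasoning fails, because $f(A)v$ can be far smaller than $f(A)$ when $f$ is adapted to $v$. The same effect separates GMRES from ideal GMRES \cite{Toh}. Moreover, any decay is compatible with any stable spectrum for a suitable $B$ \cite{Penzl}, and Baker, Embree and Sabino \cite{BES} showed that the known estimates can miss even the qualitative behavior. We are not aware of an earlier two-sided estimate that applies to each individual nonnormal matrix.

We give such an estimate for Gaussian $B$, meaning that the entries are independent real standard normal variables. Its simplest case is the following. If $A$ is a contraction and $m=1$, then for all $n,\tau,r\ge1$
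\begin{equation}\label{eq:intro}
\tfrac1{96}\,\cE(0,16r)\le\E\tail_r(P_\tau)\le\cE(0,r),\qquad
\cE(0,d)=\inf_{\mu_i\in\C,\;X_i\in\C^{n\times n}}\sum_{t=0}^{\tau-1}\Big\|A^t-\sum_{i=1}^d\mu_i^tX_i\Big\|_F^2 .
\end{equation}
Thus a random trajectory has low numerical rank only if one short list of exponents describes all trajectories at once. Theorem~\ref{theo:contr} covers several inputs, and Theorem~\ref{theo:general} is a version for arbitrary, also unstable, $A$. For contractions with Gaussian $C$ and $p\ge m$, Theorem~\ref{theo:output} shows that the eigenvalues of $P_\tau$ in turn determine the mean square error of the best ROM. These are statements about the best possible approximations. They do not bound the error of the particular ROM returned by TLBT, for which we refer to \cite{PK,Red}.

The proofs build on several earlier ideas. Flanders \cite{Fla} proved that a linear space of matrices of rank at most $r$ vanishes after the removal of $r$ suitable row directions and $r$ column directions. Proposition~\ref{prop:compress} is a numerical version of this fact with absolute constants, in the spirit of the noncommutative Khintchine inequalities \cite{PR}. It is obtained by Gaussian integration by parts for a resolvent, a standard device of random matrix theory \cite{HT}. The passage from subspaces to shifts uses the Treil--Volberg extension \cite{TV} of the Adamyan--Arov--Krein theorem \cite{AAK}. Hankel matrices with power weights, which appear in Section~\ref{sec:output}, are classical \cite{Pel}.

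The material is arranged as follows. Section~\ref{sec:prelim} provides the two main tools. Section~\ref{sec:gram} contains the bounds for the Gramians and Section~\ref{sec:output} those for the output error. Section~\ref{sec:comp} treats the selection of shifts, and Section~\ref{sec:concl} summarizes the results.

\section{Preliminary results}\label{sec:prelim}

The singular values of a finite rank operator $M$ are $s_1(M)\ge s_2(M)\ge\dots$, extended by zeros, and
\[
\vartheta_r(M):=\sum_{j>r}s_j(M)^2=\min_{\operatorname{rank}M'\le r}\|M-M'\|_F^2 .
\]
In particular, $\tail_r(P_\tau)=\vartheta_r(K_\tau)$. Auxiliary spaces are complex, projectors are orthogonal, and the corank of a projector is the dimension of its kernel.

Let $\PP_\tau$ be the space of polynomials of degree less than $\tau$, with the Euclidean norm of the coefficients. For a polynomial $q\ne0$, let $\cN_q\subset\PP_\tau$ be the subspace of multiples of $q$. We identify $K_\tau$ with the map
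\[
\PP_\tau^m\to\C^n,\qquad (f_1,\dots,f_m)\mapsto\sum_{l=1}^mf_l(A)Be_l .
\]

\subsection{Gaussian matrices of low numerical rank}

Let $M_1,\dots,M_\nu$ be bounded operators from a Hilbert space into $\C^n$. Let $\xi_1,\dots,\xi_\nu$ be independent standard complex Gaussian variables, with density $e^{-|\xi|^2}/\pi$. For $\eps>0$ put
\[
Z=\sum_i\xi_iM_i,\quad X=(I+\eps^{-2}ZZ^*)^{-1},\quad Y=(I+\eps^{-2}Z^*Z)^{-1},\quad
\Xi=\sum_i\|X^{1/2}M_iY^{1/2}\|_F^2 .
\]

\begin{mylemma}{\bf (Resolvent identity)}\label{lem:identity}
It holds that
\begin{equation}\label{eq:identity}
\E\,\Xi=\eps^2\,\E\sum_j\frac{s_j(Z)^2}{\eps^2+s_j(Z)^2}.
\end{equation}
Moreover, for every outcome and all contractions $L_1,L_2$ with $\|L_1Z\|_2\le\eps$ and $\|ZL_2\|_2\le\eps$,
\begin{equation}\label{eq:transfer}
\sum_i\|L_1M_iL_2\|_F^2\le4\,\Xi .
\end{equation}
\end{mylemma}
\begin{proof}
Let $R=(\eps^2I+Z^*Z)^{-1}=\eps^{-2}Y$ and $\psi_i=\tr(RZ^*M_i)$. These functions and their first derivatives are bounded, so integration by parts gives $\E[\xi_i\psi_i]=\E[\partial\psi_i/\partial\bar\xi_i]$. We have
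\[
\partial Z/\partial\bar\xi_i=0,\qquad \partial Z^*/\partial\bar\xi_i=M_i^*,\qquad \partial R/\partial\bar\xi_i=-RM_i^*ZR .
\]
Together with $I-ZRZ^*=X$, this yields
\[
\frac{\partial\psi_i}{\partial\bar\xi_i}=\tr\big(RM_i^*(I-ZRZ^*)M_i\big)=\eps^{-2}\|X^{1/2}M_iY^{1/2}\|_F^2 .
\]
Since $\sum_i\xi_i\psi_i=\tr(RZ^*Z)$, summation over $i$ proves \eqref{eq:identity}.

The assumptions on $L_1$ give $L_1X^{-1}L_1^*=L_1L_1^*+\eps^{-2}L_1ZZ^*L_1^*\preceq2I$, that is, $\|L_1X^{-1/2}\|_2^2\le2$. Likewise $\|Y^{-1/2}L_2\|_2^2\le2$, and \eqref{eq:transfer} follows.
\end{proof}

Inequality \eqref{eq:transfer} allows $L_1$ and $L_2$ to depend on $Z$ in any way. Hence the approximate kernel and cokernel of one sample, taken together, compress the whole family.

\begin{prop}{\bf (Deterministic compression)}\label{prop:compress}
Let the $M_i$ be real, let $M=\sum_i\alpha_iM_i$ with independent real standard normal $\alpha_i$, and let $r\ge1$.
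\begin{enumerate}
\item[(a)] There are deterministic projectors $\Pi_1,\Pi_2$ of corank at most $4r$ with $\E\|\Pi_1M\Pi_2\|_F^2\le24\,\E\vartheta_r(M)$.
\item[(b)] Let $\eta,\delta>0$ and suppose that $s_{r+1}(M)\le\eta$ with probability at least $\delta$. Then there are deterministic projectors of corank at most $2r$ with $\E\|\Pi_1M\Pi_2\|_F^2\le8n\eta^2/\delta^2$.
\end{enumerate}
\end{prop}
\begin{proof}
Write $Z=(M+\mathrm iM')/\sqrt2$ with an independent copy $M'$ of $M$. We shall fix one outcome of $Z$ and let $\Pi_1,\Pi_2$ be the spectral projectors of $ZZ^*$ and $Z^*Z$ for $[0,\eps^2]$. Their corank is the number of singular values of $Z$ above $\eps$. With the projectors held fixed, \eqref{eq:transfer} gives
\[
\E\|\Pi_1M\Pi_2\|_F^2=\sum_i\|\Pi_1M_i\Pi_2\|_F^2\le4\,\Xi .
\]

(a) Let $\theta=\E\vartheta_r(M)$, suppose first that $\theta>0$, and put $\eps^2=\theta/r$. Approximating $M$ and $M'$ by real matrices of rank $r$ shows that $\E\vartheta_{2r}(Z)\le\theta$. By \eqref{eq:identity}, $\E\,\Xi\le2r\eps^2+\theta=3\theta$. Some outcome therefore satisfies $\vartheta_{2r}(Z)+\Xi/3\le2\theta$, and then
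\begin{equation}\label{eq:outcome}
s_{4r+1}(Z)^2\le\frac{\vartheta_{2r}(Z)}{2r}\le\eps^2,\qquad \Xi\le6\theta .
\end{equation}
If $\E\vartheta_r(M)=0$, use any $\theta>0$ and let $\theta\to0$. The kernels of the projectors stay in fixed finite-dimensional spaces, so a subsequence converges.

(b) Put $\eps=\sqrt2\,\eta$. The event $s_{2r+1}(Z)\le\eps$ has probability at least $\delta^2$. Since $\E\,\Xi\le n\eps^2$, it contains an outcome with $\Xi\le n\eps^2/\delta^2$.
\end{proof}

\subsection{Shift invariant subspaces on a finite horizon}

We use the following theorem of Treil and Volberg \cite{TV}. Let $S$ be a bounded operator on a Hilbert space $\cH$ with $\|Sg\|\ge\|g\|$ for all $g$. Let $T$ be a contraction on a Hilbert space $\cX$, and let $\Gamma:\cH\to\cX$ be bounded with $\Gamma S=T\Gamma$. Then for every $k\ge0$
\begin{equation}\label{eq:TV}
s_{k+1}(\Gamma)=\min\big\{\|\Gamma|_{\cL}\|_2:\ \cL\subset\cH\text{ a closed subspace},\ S\cL\subset\cL,\ \operatorname{codim}\cL\le k\big\}.
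\end{equation}
A suitable choice of norm turns this into a time-limited statement.

\begin{mylemma}{\bf (Time-limited version)}\label{lem:TV}
Let $T$ be a contraction on a finite-dimensional Hilbert space $\cX$, let $x_1,\dots,x_l\in\cX$, and let $q\ne0$ be a polynomial. Define $\Gamma:\cN_q^l\to\cX$ by $\Gamma f=\sum_af_a(T)x_a$. For all $d\ge0$ and $\eta>0$ there is a subspace $\cL\subset\C[z]^l$ of codimension at most $2d$ such that $z\cL\subset\cL$ and
\[
\big\|\Gamma|_{q\cL\,\cap\,\PP_\tau^l}\big\|_F^2\le2\vartheta_d(\Gamma)+\eta .
\]
Moreover, $\cL\supset q'\,\C[z]^l$ for some polynomial $q'\ne0$ of degree at most $2d$.
\end{mylemma}
\begin{proof}
We may assume that $N=\tau-\deg q\ge1$, since otherwise $\cN_q=\{0\}$. For $\beta\ge1$, let $\cH$ be the space of power series $g=\sum_tg_tz^t$ with $g_t\in\C^l$ and finite norm
\[
\|g\|_\cH^2=\|qg\|^2+\beta^2\sum_{t\ge N}4^t\|g_t\|_2^2 .
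\]
Here $\|qg\|$ is the Euclidean norm of the coefficients. The norm of $\cH$ is equivalent to $(\sum_t4^t\|g_t\|_2^2)^{1/2}$. Multiplication by $z$, denoted by $S$, is bounded and does not decrease it. The operator $\tilde\Gamma g=\sum_a(qg)_a(T)x_a$ is bounded and satisfies $\tilde\Gamma S=T\tilde\Gamma$.

If $\|g\|_\cH\le1$, then $\sum_{t\ge N}\|g_t\|_2\le2/\beta$. The truncation $g^{(N)}$ of $g$ to degrees below $N$ therefore satisfies
\[
\|qg^{(N)}\|\le1+O(1/\beta),\qquad \tilde\Gamma g=\Gamma(qg^{(N)})+O(1/\beta),
\]
uniformly in $g$. Hence $s_{2d+1}(\tilde\Gamma)\le s_{2d+1}(\Gamma)+O(1/\beta)$.

Apply \eqref{eq:TV} to $\tilde\Gamma$ with $k=2d$, and let $\cL$ consist of the polynomials in the resulting subspace. For $\deg g<N$ we have $\|g\|_\cH=\|qg\|$. So the restriction $\Gamma'$ of $\Gamma$ to $q\cL\cap\PP_\tau^l$ has norm at most $s_{2d+1}(\Gamma)+O(1/\beta)$. Since also $s_j(\Gamma')\le s_j(\Gamma)$ for all $j$,
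\[
\|\Gamma'\|_F^2\le2d\,s_{2d+1}(\Gamma)^2+\vartheta_{2d}(\Gamma)+O(1/\beta)\le2\vartheta_d(\Gamma)+O(1/\beta).
\]
It remains to take $\beta$ large. For $q'$ we take the characteristic polynomial of multiplication by $z$ on $\C[z]^l/\cL$.
\end{proof}

\section{Two-sided bounds for time-limited Gramians}\label{sec:gram}

\subsection{Arbitrary coefficient matrices}

For a projector $\Pi$ on $\C^n$, let $\cM_\Pi:\PP_\tau\to\C^{n\times n}$ be the map $f\mapsto\Pi f(A)$, where $\C^{n\times n}$ carries the Frobenius norm.

\begin{mydef}{\bf (TL approximation numbers of $A$)}\label{def:numbers}
For integers $j,d\ge0$ let
\[
\Theta(j,d)=\min_{\Pi,\,\cN}\|\cM_\Pi|_{\cN}\|_F^2,\qquad \cE(j,d)=\inf_{\Pi,\,q}\|\cM_\Pi|_{\cN_q}\|_F^2 .
\]
Here $\Pi$ has corank at most $j$, the subspace $\cN\subset\PP_\tau$ has codimension at most $d$, and $q\ne0$ has degree at most $d$. Moreover,
\[
\Theta_m(k)=\min_{j+md\le k}\Theta(j,d),\qquad \cE_m(k)=\min_{j+md\le k}\cE(j,d).
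\]
\end{mydef}

These numbers do not involve $B$, and $\Theta\le\cE$. To interpret them, describe $\cN$ by conditions $\sum_tf_t\phi_i(t)=0$, $i=1,\dots,d$, on the coefficients of $f$. Then $\|\cM_\Pi|_\cN\|_F^2$ is the least value of $\sum_{t<\tau}\|R_t\|_F^2$ over all decompositions
\begin{equation}\label{eq:decomp}
A^t=U_t+\sum_{i=1}^d\phi_i(t)X_i+R_t,\qquad \operatorname{range}U_t\subset\ker\Pi,\quad X_i\in\C^{n\times n}.
\end{equation}
So $j$ directions in the state space are deflated, and the remainder is fitted by $d$ functions of time. For $\cN=\cN_q$ with simple zeros $\mu_i$, these functions are $\phi_i(t)=\mu_i^t$. By continuity, simple zeros suffice in the infimum, in agreement with \eqref{eq:intro}.

\begin{theo}\label{theo:general}
Let $A\in\R^{n\times n}$ be arbitrary and $r\ge1$.
\begin{enumerate}
\item[(a)] For every $B\in\R^{n\times m}$, $\tail_r(P_\tau)\le\|B\|_2^2\,\Theta_m(r)$.
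\item[(b)] If $B$ is Gaussian, then
\[
\frac m{48}\,\Theta_m(12r)\le\E\tail_r(P_\tau)\le m\,\Theta_m(r).
\]
\item[(c)] If $B$ is Gaussian and $0<\delta<1$, then $\lambda_{r+1}(P_\tau)\ge\frac{\delta^2m}{16n}\,\Theta_m(6r)$ with probability at least $1-\delta$.
\end{enumerate}
\end{theo}
\begin{proof}
Let $\Pi$ and $\cN$ be as in Definition~\ref{def:numbers}. Applying $\Pi$ and projecting the argument onto $\cN^m$ changes $K_\tau$ by a matrix of rank at most $j+md$. Hence
\[
\tail_{j+md}(P_\tau)\le\sum_f\|\Pi f(A)B\|_F^2,
\]
where $f$ runs through an orthonormal basis of $\cN$. The right-hand side is at most $\|B\|_2^2\|\cM_\Pi|_\cN\|_F^2$. For Gaussian $B$ its mean is $m\|\cM_\Pi|_\cN\|_F^2$. This proves (a) and the upper bound in (b).

For the lower bounds, let $B$ be Gaussian and suppose that $\E\|\Pi_1K_\tau\Pi_2\|_F^2\le\theta$ for deterministic projectors of corank at most $k$. For fixed $f\in\PP_\tau^m$,
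\[
\E\|\Pi_1K_\tau f\|_2^2=\sum_{l=1}^m\|\Pi_1f_l(A)\|_F^2=\|(I_m\otimes\cM_{\Pi_1})f\|^2 .
\]
Summing over an orthonormal basis of the range of $\Pi_2$ gives $\vartheta_k(I_m\otimes\cM_{\Pi_1})\le\theta$.

Each singular value of $\cM_{\Pi_1}$ occurs $m$ times in $I_m\otimes\cM_{\Pi_1}$. Let $d=\lfloor2k/m\rfloor$. Then $m(d+1)-k\ge m(d+1)/2\ge m/2$. So for each $i>d$, at least $m/2$ copies of $s_i(\cM_{\Pi_1})$ have an index above $k$. Consequently,
\begin{equation}\label{eq:step}
m\,\Theta\big(k,\lfloor2k/m\rfloor\big)\le2\theta,\qquad\text{and}\qquad\Theta(k,k)\le\theta\ \text{ if }m=1 .
\end{equation}
In particular, $m\,\Theta_m(3k)\le2\theta$.

The matrix $K_\tau$ is linear in $B$, so Proposition~\ref{prop:compress} applies to it. Part (a) of that proposition gives $k=4r$ and $\theta=24\,\E\tail_r(P_\tau)$, which proves (b). Part (b) shows that the event $\lambda_{r+1}(P_\tau)\le\eta^2$ has probability less than $\delta$ whenever $16n\eta^2/\delta^2<m\,\Theta_m(6r)$. This proves (c).
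\end{proof}

Theorem~\ref{theo:general} involves no eigenvector condition number, numerical range or bound on the transient growth. Parts (a) and (b) together show that the decay for Gaussian input matrices carries over to every input matrix with the same number of columns.

\subsection{Contractive coefficient matrices}

For contractions, the functions $\phi_i$ in \eqref{eq:decomp} can be taken to be exponentials, and deflated directions can be traded for further exponentials.

\begin{prop}{\bf (Reduction to exponentials)}\label{prop:exp}
If $A$ is a contraction, then for all $j,d\ge0$
\[
\cE(j,2d)\le2\,\Theta(j,d)\qquad\text{and}\qquad\cE(0,d+2j)\le2\,\cE(j,d).
\]
\end{prop}
\begin{proof}
Fix $\Pi$ of corank at most $j$. First apply Lemma~\ref{lem:TV} with $\cX=\C^{n\times n}$, the contraction $T:X\mapsto XA$, $l=1$, $x_1=\Pi$ and $q=1$. Then $\Gamma=\cM_\Pi$, and we obtain $q'$ of degree at most $2d$ with $\|\cM_\Pi|_{\cN_{q'}}\|_F^2\le2\vartheta_d(\cM_\Pi)+\eta$. Since $\Theta(j,d)=\min_\Pi\vartheta_d(\cM_\Pi)$, the first inequality follows.

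Next fix also $q$ of degree at most $d$, and apply the lemma with $\cX=\C^n$, $T=A$, $l=n$ and $x_a=e_a$. Now $\vartheta_j(\Gamma)\le\|\Pi\Gamma\|_F^2=\|\cM_\Pi|_{\cN_q}\|_F^2$. We obtain $q'$ of degree at most $2j$ with
\[
\|\cM_I|_{\cN_{qq'}}\|_F^2=\|\Gamma|_{\cN_{qq'}^n}\|_F^2\le2\|\cM_\Pi|_{\cN_q}\|_F^2+\eta .\qedhere
\]
\end{proof}

For a single input the outcome can also be expressed without any optimization. Let
\[
\cG_\tau=\big[\tr\big((A^s)^TA^t\big)\big]_{s,t=0}^{\tau-1}=\cM_I^*\cM_I,
\]
so that $\Theta(0,d)=\tail_d(\cG_\tau)$.

\begin{theo}\label{theo:contr}
Let $A$ be a contraction, let $B\in\R^{n\times m}$ be Gaussian, and let $r\ge1$. Then
\begin{equation}\label{eq:contr}
\frac m{96}\,\cE_m(20r)\le\E\tail_r(P_\tau)\le m\,\cE_m(r).
\end{equation}
If $m=1$, then
\begin{equation}\label{eq:single}
\tfrac1{96}\tail_{16r}(\cG_\tau)\le\tfrac1{96}\,\cE(0,16r)\le\E\tail_r(P_\tau)\le\tail_r(\cG_\tau)\le\cE(0,r).
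\end{equation}
\end{theo}
\begin{proof}
The first paragraph of the proof of Theorem~\ref{theo:general} and the inequality $\Theta\le\cE$ give the upper bounds and the leftmost inequality in \eqref{eq:single}. For the rest, use \eqref{eq:step} with $k=4r$ and $\theta=24\,\E\tail_r(P_\tau)$. Proposition~\ref{prop:exp} yields $m\,\cE(4r,2\lfloor8r/m\rfloor)\le4\theta$, which proves \eqref{eq:contr}. For $m=1$ it yields
\[
\cE(0,16r)\le2\,\cE(4r,8r)\le4\,\Theta(4r,4r)\le4\theta.\qedhere
\]
\end{proof}

Theorem~\ref{theo:contr} is a converse to the rational approximation argument for low rank. For contractions and Gaussian input matrices, that argument and deflation account for all of the decay, however nonnormal $A$ is.

\begin{remark}\label{rem:growth}
For arbitrary $A$, Theorem~\ref{theo:contr} holds with $96$ replaced by $96\kappa^6\tau^2$, where $\kappa=\max_{0\le t\le\tau}\|A^t\|_2$. To see this, let $A_1=\kappa^{-1/\tau}A$ and $V=\sum_{t<\tau}(A_1^t)^TA_1^t$. Then $I\preceq V\preceq\kappa^2\tau I$ and $A_1^TVA_1\preceq V$, so $A_2=V^{1/2}A_1V^{-1/2}$ is a contraction. Transforming \eqref{eq:decomp} gives $\Theta_{A_2}\le\kappa^2\tau\,\Theta_A$ and $\cE_A\le\kappa^4\tau\,\cE_{A_2}$, where the subscript indicates the matrix. It remains to apply Proposition~\ref{prop:exp} to $A_2$.
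\end{remark}

\subsection{An example with large transient growth}

Some dependence on $\kappa$ is necessary in \eqref{eq:single}. Let $\tau=n\ge18$, $m=1$, and
\[
Ae_i=e_{i+1}\quad(i\le n-2),\qquad Ae_{n-1}=\kappa e_n,\qquad Ae_n=0,
\]
with large $\kappa$. The matrix $\cG_\tau$ is diagonal with entries $\|A^t\|_F^2$, and $n-1$ of them are at least $\kappa^2$. Hence $\tail_{16}(\cG_\tau)\ge\kappa^2$. On the other hand, deflating $e_n$ gives $\E\tail_1(P_\tau)\le\Theta(1,0)\le n^2$. This is the effect described in \cite{BES}, where strong nonnormality speeds up the relative decay. Theorem~\ref{theo:general} captures it through the term $U_t$ in \eqref{eq:decomp}.

\section{Output error bounds}\label{sec:output}

Let $e_r=\inf\|\cS-\hat\cS\|_{h_2,\tau}$, the infimum being taken over all real systems $\hat\cS$ of order at most $r$, stable or not. A system with a Gramian of high rank might still have a good ROM, since only $Cx(k)$ must be reproduced. We show that for Gaussian $C$ with $p\ge m$ this gains no more than constant factors, provided $A$ is a contraction.

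\subsection{Weighted Hankel matrices}

Fix $N\ge1$, let $w_{ij}=((i+1)(j+1))^{-1/4}$, and consider the block matrix
\[
H_N=\big[w_{ij}\,CA^{i+j}B\big]_{i,j=0}^{N-1}.
\]

\begin{prop}{\bf (From Hankel matrices to the Gramian)}\label{prop:hankel}
Let $A$ and $B$ be arbitrary, let $C\in\R^{p\times n}$ be Gaussian with $p\ge m$, and let $r\ge1$. Then
\[
p\tail_{3840r}(P_N)\le960\,\E\vartheta_r(H_N).
\]
\end{prop}
\begin{proof}
\emph{Weights.} The antidiagonal $i+j=t$ has $\ell_t=\min(t+1,2N-1-t)$ block positions. Let $\omega_t$ be the sum of $w_{ij}^2$ over them. By convexity,
\[
\sum_{k=1}^{t+1}\big(k(t+2-k)\big)^{-1/2}\le\int_0^{t+2}\big(x(t+2-x)\big)^{-1/2}dx=\pi .
\]
The sum $\omega_t$ consists of the $\ell_t$ smallest terms on the left. Together with the inequality of arithmetic and geometric means, this gives
\begin{equation}\label{eq:weights}
w_{ij}^2\ge\frac1{t+1},\qquad\omega_t\le\frac{\pi\ell_t}{t+1}\le\pi,\qquad\omega_t\ge1\ \text{ for }t<N .
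\end{equation}

\emph{An averaging operator.} Let $\cW$ be the space of all matrices $[w_{ij}h_{i+j}]$ with $h_t\in\C^{p\times m}$. The entries of the blocks $\sqrt{\omega_t}\,h_t$ are orthonormal coordinates on $\cW$. Call $(i,j)$ central if $|i-j|\le\ell_{i+j}/2$. The number $\ell'_t$ of central positions on antidiagonal $t$ is at least $\max(1,\lfloor\ell_t/2\rfloor)\ge\ell_t/3$.

For a block matrix $X$, let $\cD X\in\cW$ be obtained by taking for $h_t$ the mean of $X_{ij}/w_{ij}$ over the central positions with $i+j=t$. Then $\cD$ is the identity on $\cW$, and in coordinates
\[
\sqrt{\omega_t}\,h_t=\sum_{i+j=t}c_{ij}X_{ij}.
\]
Here $c_{ij}=0$ at noncentral positions, while \eqref{eq:weights} gives $c_{ij}^2\le\pi\ell_t/(\ell'_t)^2\le9\pi/\ell_t$ at central ones. It follows that
\[
\|\cD\|_2^2\le\max_t\sum_{i+j=t}c_{ij}^2\le3\pi<10 .
\]

If $(i,j)$ is central and $t=i+j<N$, then $|2i+1-\ell_t|\le\ell_t/2$. So $\ell_t=t+1$ lies in $[x,3x]$ with $x=2(2i+1)/3$. The reciprocals of the positive integers in such an interval sum to at most $1+\ln3$. The positions with $t\ge N$ are treated by the reflection $(i,j)\mapsto(N-1-i,N-1-j)$. Therefore
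\begin{equation}\label{eq:rows}
\sum_jc_{ij}^2\le18\pi(1+\ln3)<120\quad\text{for every }i,
\end{equation}
and by symmetry the same holds for the column sums.

\emph{Compression.} The matrix $H_N$ is linear in $C$. Let $\Pi_1,\Pi_2$ be given by Proposition~\ref{prop:compress}(a). On the space of block matrices define the commuting projectors
\[
\mathcal P_1X=(I-\Pi_1)X,\qquad\mathcal P_2X=X(I-\Pi_2),\qquad\mathcal PX=X-\Pi_1X\Pi_2 .
\]
They satisfy $\mathcal P=\mathcal P_1+\mathcal P_2-\mathcal P_1\mathcal P_2\preceq\mathcal P_1+\mathcal P_2$.

Let $u\in\C^{pN}$ be a unit vector with blocks $u_i$, and let $e$ be a coordinate vector belonging to block column $j$. Then $\|\cD(ue^T)\|_F^2=\sum_ic_{ij}^2\|u_i\|_2^2$. By \eqref{eq:rows}, the sum over all $e$ is at most $120m$. Summing over an orthonormal basis of $\ker\Pi_1$ gives $\|\cD\mathcal P_1\|_F^2\le480rm$. Likewise $\|\cD\mathcal P_2\|_F^2\le480rp$. Thus the operator $\mathcal T=\cD\mathcal P|_\cW$ on $\cW$ satisfies $\|\mathcal T\|_F^2\le960rp$.

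Let $\mathcal Q$ be the projector in $\cW$ onto the right singular vectors of $I-\mathcal T$ whose singular values are at least $1/2$. Each remaining unit singular vector $X$ has $\|\mathcal TX\|_F\ge1/2$. Hence $\mathcal Q$ has corank at most $4\|\mathcal T\|_F^2\le3840rp$. For $X\in\cW$ we have $(I-\mathcal T)X=\cD(\Pi_1X\Pi_2)$, so $\|\mathcal QX\|_F^2\le40\|\Pi_1X\Pi_2\|_F^2$. Consequently,
\[
\E\|\mathcal QH_N\|_F^2\le960\,\E\vartheta_r(H_N).
\]

Finally, let $\mathcal J$ be the linear map $C\mapsto H_N$. We have $\|\mathcal JC\|_F=\|CK^\omega\|_F$ with $K^\omega=[\sqrt{\omega_t}A^tB]_{t=0}^{2N-2}$. So the singular values of $\mathcal J$ are those of $K^\omega$, each repeated $p$ times, and
\[
\E\|\mathcal QH_N\|_F^2=\|\mathcal{QJ}\|_F^2\ge p\,\vartheta_{3840r}(K^\omega)\ge p\,\vartheta_{3840r}(K_N).
\]
The last step uses $\omega_t\ge1$ for $t<N$.
\end{proof}

\subsection{Error of the best reduced order model}

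\begin{theo}\label{theo:output}
Let $B\in\R^{n\times m}$ be arbitrary and let $C\in\R^{p\times n}$ be Gaussian with $p\ge m$. Let $r\ge1$ and $c=3840$.
\begin{enumerate}
\item[(a)] For arbitrary $A$,
\[
p\tail_{cr}(P_\tau)\le c\,\E\sum_{j>r}\sigma_j^2\qquad\text{and}\qquad p\tail_{cr}(P_{\lceil\tau/2\rceil})\le c\,\E e_r^2 .
\]
\item[(b)] If $A$ is a contraction, then
\[
\frac p{2c}\tail_{2cr}(P_\tau)\le\E e_r^2\qquad\text{and}\qquad\E e_{4r}^2\le2p\tail_r(P_\tau).
\]
\item[(c)] If $A$ is a contraction and $B$ is Gaussian and independent of $C$, then
\[
\frac{mp}{192c}\,\cE_m(40cr)\le\E e_r^2\qquad\text{and}\qquad\E e_{4r}^2\le2mp\,\cE_m(r).
\]
\end{enumerate}
\end{theo}
\begin{proof}
(a) The $\sigma_j$ are the singular values of $[CA^{i+j}B]_{i,j=0}^{\tau-1}$. The matrix $H_\tau$ arises from it by multiplication with diagonal contractions on both sides, so $\vartheta_r(H_\tau)\le\sum_{j>r}\sigma_j^2$.

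Now let $N=\lceil\tau/2\rceil$, so that $2N-2<\tau$. The weighted Hankel matrix of a ROM of order $r$ has rank at most $r$. By \eqref{eq:weights}, its squared Frobenius distance from $H_N$ is at most $\pi\|\cS-\hat\cS\|_{h_2,\tau}^2$. Hence $\vartheta_r(H_N)\le\pi e_r^2$. Both claims follow from Proposition~\ref{prop:hankel}.

(b) The matrix $K_\tau$ is a submatrix of $[K_N,A^NK_N]$. Thus $\tail_{2k}(P_\tau)\le2\tail_k(P_N)$ for all $k$, and (a) gives the lower bound.

For the upper bound, apply Lemma~\ref{lem:TV} with $T=A$, $x_a=Be_a$, $q=1$ and $d=r$, so that $\Gamma=K_\tau$. Choose a basis of $\C[z]^m/\cL$. Let $\hat A$ represent multiplication by $z$, and let $\hat B$ map a constant vector to its class. Then $\hat K=[\hat B,\dots,\hat A^{\tau-1}\hat B]$ has the kernel $\cL\cap\PP_\tau^m$. Let $V=K_\tau\hat K^+$, where $\hat K^+$ is the pseudoinverse. Then
\[
\|K_\tau-V\hat K\|_F^2\le2\tail_r(P_\tau)+\eta .
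\]
The complex system $(\hat A,\hat B,CV)$ has order at most $2r$, and its expected squared error is $p\|K_\tau-V\hat K\|_F^2$. The real part of its impulse response belongs to a real system of order at most $4r$, whose error is no larger. Let $\eta\to0$.

(c) Average (b) over $B$ and use \eqref{eq:contr}.
\end{proof}

For $p<m$ the theorem applies to the transposed system, with the roles of $B$ and $C$ exchanged. Under the assumptions of (b), parts (a) and (b) combine to
\[
\E e_{4cr}^2\le2c\,\E\sum_{j>r}\sigma_j^2 .
\]
In this averaged sense, the neglected TL Hankel singular values bound the attainable output error on the same horizon, with no residual terms involving $F$. The constant $c$ has not been optimized and is too large for use as a numerical estimate.

\section{Computational Aspects}\label{sec:comp}

\subsection{Shifts for the time-limited Stein equation}

Let $q$ have simple zeros $\mu_1,\dots,\mu_d$ such that all $I-\bar\mu_iA$ are invertible. By continuity, such $q$ suffice in Definition~\ref{def:numbers}. The orthogonal complement of $\cN_q$ in $\PP_\tau$ is spanned by the polynomials $\sum_{t<\tau}\bar\mu_i^tz^t$. Evaluating them at $A$ and applying the result to $B$ gives the blocks
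\[
(I-\bar\mu_iA)^{-1}(B-\bar\mu_i^\tau F),\qquad i=1,\dots,d .
\]
These lie in the rational Krylov space generated by the factors $[B,F]$ of \eqref{eq:Stein}, with poles $1/\bar\mu_i$. If $\Pi_q$ projects onto the span of their columns, then
\[
\tr\big((I-\Pi_q)P_\tau\big)\le\|B\|_2^2\,\|\cM_I|_{\cN_q}\|_F^2 .
\]
For a contraction, \eqref{eq:single} therefore provides $16r$ shifts that serve all input matrices at once. The projection error is then, up to an arbitrarily small amount, at most $96\|B\|_2^2$ times the expected optimal rank $r$ error for one Gaussian column. This is an existence statement, and it presupposes $F$. The next subsection gives a way to obtain such universal shifts from one trial run.

\subsection{Shift selection with a random vector}

Let $A$ be a stable contraction and $P_\infty=\lim_{\tau\to\infty}P_\tau$. Shifts $\mu_1,\dots,\mu_d$ in the open unit disc define the Blaschke product
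\[
b(z)=\prod_{i=1}^d\frac{z-\mu_i}{1-\bar\mu_iz}.
\]
The alternating direction implicit (ADI) iteration with these shifts gives a positive semidefinite approximation of $P_\infty$ of rank at most $md$, with error $b(A)P_\infty b(A)^*$, see, e.g., \cite{BK}. Define
\[
W=\sum_{t\ge0}A^t(A^t)^T,\qquad\iota(b)=\tr\big(b(A)Wb(A)^*\big).
\]
Since $P_\infty\preceq\|B\|_2^2W$, the trace of the ADI error is at most $\|B\|_2^2\,\iota(b)$ for every $B$.

\begin{theo}\label{theo:shifts}
Let $A$ be a stable contraction, let $v\in\C^n$ have independent standard complex Gaussian entries, and let $P_v=\sum_{t\ge0}A^tv(A^tv)^*$. Fix $\eps>0$ and $0<\delta<1$, and let
\[
D=\E\sum_j\frac{\lambda_j(P_v)}{\eps^2+\lambda_j(P_v)}
\]
be the expected effective rank of $P_v$. With probability at least $1-\delta$, all finite Blaschke products $b$ satisfy
\[
\|b(A)P_vb(A)^*\|_2\le\eps^2\quad\Longrightarrow\quad\iota(b^2)\le\frac{4D}{\delta}\,\eps^2 .
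\]
\end{theo}
\begin{proof}
On the Hardy space $H^2$ of the disc define $M_if=f(A)e_i$. These operators are bounded because $A$ is stable. In the notation of Lemma~\ref{lem:identity} we have $Zf=f(A)v$, $ZZ^*=P_v$ and $\sum_iM_iM_i^*=W$.

Let $L_1=b(A)$, a contraction by von Neumann's inequality, and let $L_2$ be multiplication by $b$, an isometry. Then $L_1Z=ZL_2$ has squared norm $\|b(A)P_vb(A)^*\|_2$, and $L_1M_iL_2=b(A)^2M_i$. So \eqref{eq:transfer} gives $\iota(b^2)\le4\,\Xi$ for every $b$ that satisfies the hypothesis. By \eqref{eq:identity} and Markov's inequality, $\Xi\le D\eps^2/\delta$ with probability at least $1-\delta$.
\end{proof}

Theorem~\ref{theo:shifts} does not restrict how the shifts are found. Any adaptive heuristic may be run on $v$ until the prescribed tolerance is reached. Using each of its shifts twice then works for every input matrix, with any number of columns.

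\begin{remark}
For a finite horizon and any contraction $A$, apply the theorem to $2^{-1/\tau}A$, and let $\iota$ refer to this matrix. Let $\Pi$ project onto the range of the ADI approximation for $B$ with the doubled shifts. Since $2^{2t/\tau}\le4$ for $t\le\tau$,
\[
\sum_{t=0}^{\tau}\|(I-\Pi)A^tB\|_F^2\le4\|B\|_2^2\,\iota(b^2).
\]
Hence one space, generated without knowledge of $F$, captures both $K_\tau$ and $F$.
\end{remark}

\begin{cor}\label{cor:decay}
Let $A$ be a stable contraction, let $B\in\R^{n\times1}$ be Gaussian, and let $r,k\ge1$. Then
\[
\inf_{\deg b\le8r}\iota(b)\le24\,\E\tail_r(P_\infty)\qquad\text{and}\qquad
\E\tail_{8kr}(P_\infty)\le\big(24\,\E\tail_r(P_\infty)\big)^k .
\]
\end{cor}
\begin{proof}
Let $\theta>\E\tail_r(P_\infty)$ and $\eps^2=\theta/r$. With the $M_i$ from the last proof, select an outcome satisfying \eqref{eq:outcome}. By \eqref{eq:TV} and Beurling's theorem, there is a Blaschke product $b_0$ of degree at most $4r$ with $\|Z|_{b_0H^2}\|_2\le\eps$. As in the last proof, $b=b_0^2$ satisfies $\iota(b)\le4\,\Xi\le24\theta$. This gives the first claim.

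Since $W\succeq I$, we have $\|b(A)\|_2^2\le\iota(b)$ and hence $\iota(b^k)\le\iota(b)^k$. The ADI approximation for $b^k$ has rank at most $8kr$, and $\E P_\infty=W$. Therefore $\E\tail_{8kr}(P_\infty)\le\iota(b^k)$.
\end{proof}

So once the expected neglected sum has fallen below $1/24$, it decays at least exponentially. This contrasts with the arbitrary decay that special input matrices can produce \cite{Penzl}.

\subsection{Necessity of the doubling}

The number of shifts in Theorem~\ref{theo:shifts} cannot be reduced by a constant factor. Let $n=2k$, $0<\eta<1$, and
\[
Ae_i=\eta e_{i+1}\quad(i\le k),\qquad Ae_i=e_{i+1}\quad(k<i<2k),\qquad Ae_{2k}=0 .
\]
Then $A=\eta\Delta J\Delta^{-1}$, where $J$ is the unweighted nilpotent shift and
\[
\Delta=\operatorname{diag}(I_{k+1},\eta^{-1},\dots,\eta^{-(k-1)}).
\]

Fix $v$ with $v_{k+1}\ne0$ and put $u=\Delta^{-1}v$. We look for a monic polynomial $g$ of degree $k$ such that the last $k$ entries of $g(J)u$ vanish. The matrix of this linear system is $[u_{k+1+a-s}]_{a,s=0}^{k-1}$. As $\eta\to0$, it tends to a triangular matrix with diagonal entries $v_{k+1}$. So $g$ exists for small $\eta$ and stays bounded.

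The polynomial $f(z)=\eta^kg(z/\eta)$ has zeros of size $O(\eta)$, and $f(A)v=\eta^k\Delta g(J)u=O(\eta^k)$. The Blaschke product with these $k$ zeros thus satisfies $\|b(A)P_vb(A)^*\|_2=O(\eta^{2k})$.

On the other hand, $\iota(b)$ is the squared Frobenius norm of the map $f\mapsto f(A)$ on $bH^2$, a subspace of codimension $\deg b$. The singular values of this map on $H^2$ are the nonincreasing numbers $\|A^t\|_F$, $t\ge0$. Every $b$ of degree at most $2k-2$ therefore has
\[
\iota(b)\ge\|A^{2k-2}\|_F^2\ge\eta^{2k-2}.
\]
So $k$ shifts reach the accuracy $O(\eta^{2k})$ for almost every single vector, whereas at least $2k-1$ are needed to reach it for all vectors.

\section{Conclusion}\label{sec:concl}

For Gaussian input matrices and arbitrary $A$, the expected eigenvalue decay of the time-limited reachability Gramian has been characterized up to absolute factors in the error and the rank. For contractions, it is governed by the approximation of the powers of $A$ by exponential sums after deflation. With a Gaussian output matrix and $p\ge m$, the same numbers govern the mean square error of the best reduced order model. In particular, for a contraction with one Gaussian input and one independent Gaussian output, three numbers agree up to absolute factors, at accuracies that agree up to absolute factors: the rank of the Gramian, the number of input-independent shifts, and the least reduced order.

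The results are theoretical, and no numerical experiments are reported. The best constants, other distributions of $B$ and $C$ such as the uniform one used in \cite{PK}, and the quality of the TLBT model itself relative to the optimum are not settled here.

\end{document}
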